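\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\cphi}{c^{(\phi)}}
\newcommand{\cpsi}{c^{(\psi)}}

\begin{document}

\title{A short proof of the valence independent formula\\ for the equilibrium measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Waters expressed the one-cut equilibrium measure of a polynomial potential through the endpoints of its support and their derivatives in a scaling parameter, wherever the endpoints are smooth in that parameter. We give a short proof. Differentiating a Laurent expansion at infinity produces two first order identities. Integrating the first gives the general formula, comparing coefficients in the second gives the formula for even potentials, and evaluating both at an endpoint gives Waters' recursion. The proof also yields explicit values for the numerical coefficients, which were originally defined implicitly.
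\end{abstract}

\section{Introduction and statement of results}

\subsection{Background on equilibrium measures}

Fix $d\geq 2$ and consider the potential
\begin{equation}\label{V}
V(\lambda)=\frac1x\Big(\frac12\lambda^2+\sum_{j=1}^d t_j\lambda^j\Big).
\end{equation}
When $V$ is real and confining, its equilibrium measure is the limiting eigenvalue distribution of $N\times N$ Hermitian matrices with weight $e^{-N\operatorname{tr}V(M)}$. In the one-cut case the support is an interval $[\alpha_-,\alpha_+]$. We write
\[
\alpha_\pm=u\pm2\sqrt z,\qquad R(\lambda)=\sqrt{(\lambda-u)^2-4z},
\]
with the branch for which $R=\lambda-u+O(\lambda^{-1})$ at infinity. The classical description \cite{Deift} is that the measure has density
\[
\frac1{2\pi x}\sqrt{(\alpha_+-\lambda)(\lambda-\alpha_-)}\;h(\lambda),
\]
where $h$ is the polynomial such that
\begin{equation}\label{onecut}
\frac{xV'(\lambda)}{R(\lambda)}=h(\lambda)+\frac{2x}{\lambda^2}+O(\lambda^{-3}),\qquad \lambda\to\infty .
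\end{equation}
Thus $\deg h\leq d-2$. The coefficients of $\lambda^{-1}$ and $\lambda^{-2}$ in \eqref{onecut} give the two endpoint equations for $u$ and $z$. At $t=0$ they reduce to $u=0$, $z=x$, and the implicit function theorem gives an analytic solution for small $t$.

\subsection{Background on valence independent formulas}

The logarithm of the matrix partition function, normalized to vanish at $t=0$, has an expansion $N^2e_0+e_1+N^{-2}e_2+\cdots$ for suitable small $t$ \cite{BIZ,EM}. The function $e_g$ enumerates maps of genus $g$, with $t_j$ marking the vertices of valence $j$. For this reason a formula in which $t$ enters only through $u$ and $z$ is called valence independent.

Ambj{\o}rn, Chekhov, Kristjansen and Makeenko \cite{ACKM} showed how to compute $e_g$, $g\geq1$, from the endpoints and the Taylor coefficients of $h$ there. Waters \cite{Waters} found the valence independent formula for these Taylor coefficients that is the subject of this note. Later, Ercolani and Waters \cite{EW} obtained valence independent expressions for the $e_g$ from string and Toda equations. Bouttier, Guitter and Miermont \cite[Appendix C]{BGM} related the same Taylor coefficients to partial derivatives of the endpoint equations.

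The only proof of Waters' formula known to us is the original one. It writes each Taylor coefficient as a contour integral in a uniformizing variable $T$ and integrates by parts repeatedly. It then obtains the numerical coefficients from a dimension count, supported by four binomial sums. Even potentials are treated by a second argument, resting on a hypergeometric identity proved by elimination of shift operators.

We work instead with two identities, \eqref{ladder} and \eqref{flow} below. Both come from the standard observation that a polynomial is determined by its expansion at infinity, and both have precedents. The case $m=0$ of \eqref{flow} is the one-cut form of the Buyarov--Rakhmanov formula \cite{BR}; see \cite{MOR} for its use in deriving the motion of the endpoints. Identity \eqref{ladder} is the analogue, for higher derivatives of $V$, of the formula for a primitive of $Rh$ in \cite[Section 3.3]{AMM}. The simplification comes from using them for all derivatives of $V$ together.

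\subsection{Results}

Following \cite{Waters}, define functions $\phi_m,\psi_m$ of $x$ by
\begin{equation}\label{recursion}
\begin{pmatrix}\phi_0\\ \psi_0\end{pmatrix}=\begin{pmatrix}0\\ x\end{pmatrix},\qquad
\begin{pmatrix}\phi_{m+1}\\ \psi_{m+1}\end{pmatrix}
=\frac1{z_x^2-zu_x^2}\begin{pmatrix}-zu_x&z_x\\ zz_x&-zu_x\end{pmatrix}
\partial_x\begin{pmatrix}\phi_m\\ \psi_m\end{pmatrix}.
\end{equation}
The numerical coefficients are specified there by the identity
\begin{equation}\label{cdef}
\frac1{(T-2+T^{-1})^{k+1}}=\sum_{m=1}^{k+1}\Big(\cphi_{k,m}P_{m,0}(T)+\cpsi_{k,m}P_{m,1}(T)\Big),
\end{equation}
where, for $m\geq1$ and $p\in\{0,1\}$,
\[
P_{m,p}(T)=\frac{m!}{(T-T^{-1})^{2m}}\sum_{l=0}^{m-p}\binom{m-p}{l}\binom{m+p}{l+p}T^{2l+p-m}.
\]
We write $(a)_m=a(a+1)\cdots(a+m-1)$. Apart from the explicit values \eqref{cexplicit}, the following is the main result of \cite{Waters}.

\begin{theorem}
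For each $k\geq0$, identity \eqref{cdef} has exactly one solution. With $n=k+1-m$, it is
\begin{equation}\label{cexplicit}
\cphi_{k,m}=\frac1{2\cdot4^n}\sum_{j=0}^n\binom{-\frac12}{n-j}\binom{\frac12}{j}\frac{2j+1}{(j+\frac12)_m},
\qquad
\cpsi_{k,m}=\frac1{2\cdot4^n}\sum_{j=0}^n\binom{-\frac12}{n-j}\binom{-\frac12}{j}\frac{1}{(j+\frac12)_m}.
\end{equation}
Let $V$ be any potential \eqref{V}, with $t$ fixed. Suppose that \eqref{onecut} holds on an open interval of values of $x$, with $u$ and $z\neq0$ smooth in $x$. Then $z_x^2-zu_x^2\neq0$, and for either choice of $\sqrt z$,
\begin{equation}\label{main}
h(\lambda)=\sum_{k=0}^{d-2}(\lambda-u-2\sqrt z)^k\sum_{m=1}^{k+1}\sqrt z^{\,m-k-2}
\Big(\cphi_{k,m}\sqrt z\,\phi_m+\cpsi_{k,m}\psi_m\Big).
\end{equation}
In the even case, where $V$ is even and $u=0$, we also have
\begin{equation}\label{even}
h(\lambda)=\sum_{k=0}^{d-2}(\lambda-2\sqrt z)^k\sum_{m=\lceil k/2\rceil}^{k}
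\frac{2^{3m-2k}}{(2m+1)!!}\binom m{k-m}\sqrt z^{\,2m-k}\Big(\frac1{z_x}\partial_x\Big)^m\frac1{z_x}.
\end{equation}
\end{theorem}

Smoothness in $x$ is already presupposed by definition \eqref{recursion}. The proof uses nothing about the measure except \eqref{onecut}, so $d$ may be odd and $t,u,z$ may be complex.

\subsection{Examples}

Setting $n=0$ in \eqref{cexplicit} gives
\[
\cphi_{k,k+1}=\cpsi_{k,k+1}=\frac1{2\,(\frac12)_{k+1}}=\frac{2^k}{(2k+1)!!},
\]
which confirms a pattern observed by computer in \cite{Waters}. We also find $\cphi_{1,1}=0$ and $\cpsi_{1,1}=-\frac16$, so that
\[
h(\lambda)=\phi_1+\frac{\psi_1}{\sqrt z}
+\Big(\frac23\phi_2+\frac{2\psi_2}{3\sqrt z}-\frac{\psi_1}{6z}\Big)(\lambda-\alpha_+)+\cdots .
\]
As a further example, $\cpsi_{4,3}=\frac1{32}\big(\frac15+\frac2{105}+\frac1{105}\big)=\frac1{140}$. This entry is printed with the opposite sign in the table of \cite{Waters}.

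\section{Formula for $h(\lambda)$, general polynomial potential}

For $m\geq0$, let $H_m$ be the polynomial part of $xV^{(m+1)}/R$ at infinity. Then $xV^{(m+1)}-RH_m$ is bounded at infinity, and we define $\Phi_m,\Psi_m$ by
\begin{equation}\label{expansion}
RH_m=xV^{(m+1)}-\Phi_m-\frac{2\Psi_m}{\lambda}+O(\lambda^{-2}).
\end{equation}
In this notation \eqref{onecut} reads
\begin{equation}\label{initial}
H_0=h,\qquad\Phi_0=0,\qquad\Psi_0=x.
\end{equation}
Formula \eqref{main} is the result of integrating the chain of equations
\begin{equation}\label{ladder}
R\,\partial_\lambda(RH_m)-R^2H_{m+1}=(\lambda-u)\Phi_{m+1}+2\Psi_{m+1},\qquad m\geq0.
\end{equation}
We carry out the integration in section 2.1, prove \eqref{ladder} in section 2.2, and show in section 2.3 that $(\Phi_m,\Psi_m)=(\phi_m,\psi_m)$. Throughout, $\cphi_{k,m}$ and $\cpsi_{k,m}$ denote the numbers \eqref{cexplicit}; section 2.4 checks that they are the ones specified by \eqref{cdef}. We write $s$ for either square root of $z$.

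\subsection{Integration from an endpoint}

For small $\epsilon>0$, put $r=\sqrt{\epsilon(4+\epsilon)}$ and $Jf(\epsilon)=\int_0^\epsilon f$. The binomial series gives
\[
\frac2r=\sum_{j\geq0}\binom{-\frac12}{j}\frac{\epsilon^{j-1/2}}{4^j},\qquad
\frac{2+\epsilon}r=\partial_\epsilon r=\sum_{j\geq0}(2j+1)\binom{\frac12}{j}\frac{\epsilon^{j-1/2}}{4^j}.
\]
Since $J^m\epsilon^{j-1/2}=\epsilon^{j+m-1/2}/(j+\frac12)_m$, the numbers \eqref{cexplicit} have the generating functions
\begin{equation}\label{cgf}
\sum_{k\geq m-1}\cphi_{k,m}\epsilon^k=\frac1r\,J^m\frac{2+\epsilon}r,\qquad
\sum_{k\geq m-1}\cpsi_{k,m}\epsilon^k=\frac1r\,J^m\frac2r .
\end{equation}

\begin{lemma}\label{integrate}
Let $H_m$ be any functions analytic near $u+2s$, and $\Phi_m,\Psi_m$ any numbers, that satisfy \eqref{ladder}. Then the coefficient of $(\lambda-u-2s)^k$ in $H_0$ is
\[
\sum_{m=1}^{k+1}s^{m-k-2}\Big(\cphi_{k,m}\,s\,\Phi_m+\cpsi_{k,m}\Psi_m\Big).
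\]
\end{lemma}

\begin{proof}
Put $\lambda=u+s(2+\epsilon)$, so that $R^2=s^2r^2$. Equation \eqref{ladder}, which does not depend on the sign of $R$, becomes
\[
\partial_\epsilon(rH_m)=\frac{(2+\epsilon)\Phi_{m+1}+2\Psi_{m+1}/s}{r}+s\,rH_{m+1}.
\]
Each $rH_m$ vanishes at $\epsilon=0$. Integrating for $m=0,\dots,k$ and substituting each equation into the previous one gives
\[
H_0=\sum_{m=1}^{k+1}\frac{s^{m-1}}r\,J^m\frac{(2+\epsilon)\Phi_m+2\Psi_m/s}{r}
+\frac{s^{k+1}}r\,J^{k+1}(rH_{k+1}).
\]
The last term is $O(\epsilon^{k+1})$. Read off the coefficient of $\epsilon^k$ using \eqref{cgf}, and divide it by $s^k$.
\end{proof}

\subsection{Differentiating the expansion at infinity}

\begin{lemma}\label{differentiate}
The quantities defined by \eqref{expansion} satisfy \eqref{ladder}, and also
\begin{equation}\label{flow}
-R\,\partial_x(RH_m)=(\lambda-u)\,\partial_x\Phi_m+2\,\partial_x\Psi_m,\qquad m\geq0.
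\end{equation}
\end{lemma}

\begin{proof}
Both left hand sides are polynomials in $\lambda$, because for $\partial=\partial_\lambda$ or $\partial_x$,
\begin{equation}\label{leibniz}
R\,\partial(RH_m)=R^2\,\partial H_m+\tfrac12H_m\,\partial(R^2).
\end{equation}
Differentiate the Laurent series \eqref{expansion} term by term. As $xV$ does not depend on $x$, we get
\begin{align*}
\partial_\lambda(RH_m)-RH_{m+1}&=\Phi_{m+1}+2\Psi_{m+1}/\lambda+O(\lambda^{-2}),\\
-\partial_x(RH_m)&=\partial_x\Phi_m+2\,\partial_x\Psi_m/\lambda+O(\lambda^{-2}).
\end{align*}
Multiply by $R=\lambda-u+O(\lambda^{-1})$ and take polynomial parts.
\end{proof}

\subsection{Recursion for $\phi_m$ and $\psi_m$}

Evaluate \eqref{ladder} and \eqref{flow} at $\lambda=u+2s$, where $R^2=0$. By \eqref{leibniz} they become
\[
s\,H_m(u+2s)=s\,\Phi_{m+1}+\Psi_{m+1},\qquad
(z_x+su_x)\,H_m(u+2s)=s\,\partial_x\Phi_m+\partial_x\Psi_m .
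\]
For $m=0$, the second equation and \eqref{initial} give
\begin{equation}\label{endpoint}
(z_x\pm\sqrt z\,u_x)\,h(\alpha_\pm)=1,
\end{equation}
so $z_x^2-zu_x^2\neq0$. Eliminating $H_m(u+2s)$, we find
\[
s\,\Phi_{m+1}+\Psi_{m+1}=\frac{(z_x-su_x)(z\,\partial_x\Phi_m+s\,\partial_x\Psi_m)}{z_x^2-zu_x^2}.
\]
This holds for both signs of $s$, and its odd and even parts in $s$ are the two rows of \eqref{recursion}. The initial values agree by \eqref{initial}, so $\Phi_m=\phi_m$ and $\Psi_m=\psi_m$ for all $m$. Lemmas \ref{integrate} and \ref{differentiate} now give formula \eqref{main}.

\subsection{Identification of the coefficients $\cphi_{k,m}$ and $\cpsi_{k,m}$}

Identity \eqref{cdef} is another instance of Lemma \ref{integrate}, in which the Cauchy kernel $1/(w-\lambda)$ plays the role of $xV'$. Take $u=0$ and $z=s=1$. Let $w=T+T^{-1}$ with $|T|>1$, and put $\rho=R(w)=T-T^{-1}$. In this subsection only, set
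\[
H_m=(-\partial_w)^m\frac1{(w-\lambda)\rho},\qquad
\Phi_m=(-\partial_w)^m\frac1\rho,\qquad
\Psi_m=(-\partial_w)^m\frac T\rho .
\]
The operator $\partial_\lambda+\partial_w$ annihilates $w-\lambda$. Using $\rho^2=w^2-4$ and $2T=w+\rho$, we obtain
\[
R\,(\partial_\lambda+\partial_w)\frac{R}{(w-\lambda)\rho}
=\frac{\lambda(w^2-4)-w(\lambda^2-4)}{(w-\lambda)\rho^3}
=\frac{\lambda w+4}{\rho^3}=\lambda\Phi_1+2\Psi_1 .
\]
This is \eqref{ladder} for $m=0$, and applying $(-\partial_w)^m$ gives it for every $m$. Hence Lemma \ref{integrate} yields
\[
\frac1{(w-2)^{k+1}}=\sum_{m=1}^{k+1}\Big(\cphi_{k,m}\,\rho\,\Phi_m+\cpsi_{k,m}\,\rho\,\Psi_m\Big).
\]
To see that this is \eqref{cdef}, compute the derivatives by Cauchy's formula in the variable $y=S+S^{-1}$. Here $dy/R(y)=dS/S$ and $y-w=(S-T)(S-T^{-1})/S$, so for $p=0,1$ and $m\geq1$,
\begin{align*}
\rho\,(-\partial_w)^m\frac{T^p}\rho
&=(-1)^m m!\,\rho\Res_{S=T}\frac{S^{m+p}\,dS}{(S-T)^{m+1}(S-T^{-1})^{m+1}}\\
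&=\frac{m!}{\rho^{2m}}\Res_{v=0}\frac{(1+v)^{m-p}(T+vT^{-1})^{m+p}\,dv}{v^{m+1}}
=P_{m,p}(T).
\end{align*}
The second equality is the substitution $S=(T+vT^{-1})/(1+v)$, for which $S-T=-v\rho/(1+v)$, $S-T^{-1}=\rho/(1+v)$ and $dS=-\rho\,dv/(1+v)^2$. The third is the binomial theorem. (An equivalent derivative formula is proved by induction in \cite[Lemma 2]{Waters}.)

Finally, for each $m$ one of $P_{m,0},P_{m,1}$ is even in $T$ and the other is odd, and both have a pole of order exactly $2m$ at $T=1$. Those of a given parity thus have distinct pole orders. So the $P_{m,p}$ are linearly independent, and the solution of \eqref{cdef} is unique.

\section{Formula for $h(\lambda)$, even polynomial potential}

In the even case $V'$ and $R$ are odd, so $h$ is even. We may therefore write $h=\sum_m a_mR^{2m}$ as a polynomial in $R^2=\lambda^2-4z$. By \eqref{initial}, identity \eqref{flow} for $m=0$ says
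\[
2=-R\,\partial_x(Rh)=\sum_m\Big(2(2m+1)z_xa_mR^{2m}-(\partial_xa_m)R^{2m+2}\Big).
\]
Comparing powers of $R^2$ gives $z_xa_0=1$ and $2(2m+1)z_xa_m=\partial_xa_{m-1}$ for $m\geq1$. Thus
\begin{equation}\label{even2}
h(\lambda)=\sum_{m\geq0}\frac{(\lambda^2-4z)^m}{2^m(2m+1)!!}\Big(\frac1{z_x}\partial_x\Big)^m\frac1{z_x},
\end{equation}
where the sum is finite. Substituting
\[
(\lambda^2-4z)^m=\sum_{k=m}^{2m}\binom m{k-m}(4\sqrt z)^{2m-k}(\lambda-2\sqrt z)^k
\]
gives \eqref{even}, and completes the proof of the theorem. \qed

\medskip
Formula \eqref{even2} can be viewed as a Taylor expansion of the classical representation of the density, for even potentials, as a superposition of arcsine laws \cite{BIZ}.

\section{Application to $e_1$}

Waters applied his theorem to maps on the torus. That application can be recovered from \eqref{endpoint} together with the genus one formula of \cite{ACKM}, which we quote and do not reprove. For small $t$, and with the normalization $e_1=0$ at $t=0$, the quoted formula reads
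\[
e_1=-\frac1{24}\log\frac{z^2\,h(\alpha_+)\,h(\alpha_-)}{x^2}.
\]
By \eqref{endpoint} we have $h(\alpha_+)h(\alpha_-)=1/(z_x^2-zu_x^2)$, and so
\[
e_1=\frac1{24}\log\frac{x^2(z_x^2-zu_x^2)}{z^2}.
\]
This is the form given in \cite[equation (1.9)]{EW}. The expression printed in \cite{Waters} differs from it by the $t$-independent factor $-x^2$ inside the logarithm.

\end{document}
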